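# Exact limits of rotation-invariant learning with a smooth high-dimensional nuisance tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overparameterized ridge regression, the many weak directions of the data act as an extra ridge penalty. Tsigler and Bartlett quantified this effect and showed that a negative penalty can cancel much of it. We determine how much of the damage can be undone by *any* rotation-invariant algorithm, linear or not.

Our data consist of a bounded low-dimensional head, which carries a bounded label, and an independent tail. The joint law of head and label is otherwise arbitrary. The whitened tail is a Lipschitz image of a Gaussian vector plus some Gaussian noise, so its coordinates may be dependent. Its squared covariance has effective rank above the sample size by at least a logarithmic factor.

We show that the best learner performs as if it saw the head of the test point through a Gaussian channel, whose precision matrix minimizes an explicit potential. The tail enters only through the sum of its squared eigenvalues. The bounds are non-asymptotic and allow heads whose dimension and strength are small powers of the sample size. For a fixed head law at the critical scale, they give the exact limiting risk at all but countably many signal strengths. One learner, which knows nothing about the distribution but is not computationally efficient, attains this limit.

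## 1 Introduction

### 1.1 Motivation and our contribution

The theory of benign overfitting splits a data vector into a *head* of a few strong directions and a *tail* of many weak ones (Bartlett et al., 2020; Tsigler and Bartlett, 2023). For ridge regression, a tail with covariance $\Gamma$ increases the penalty by $\operatorname{tr}\Gamma$. If the tail is very high-dimensional, this penalty is too large, and negative regularization can help by an unbounded factor.

So at least part of the cost of the tail comes from the choice of algorithm. How much of it is unavoidable? Tsigler and Bartlett give only an upper bound in this regime. Later work found better linear filters, but a comparison among filters does not tell us what a neural network, or a method that discovers clusters, could achieve.

We answer the question for all algorithms that do not prefer a basis. We assume that the head and label are bounded and independent of a smooth tail, and that $\Gamma^2$ has large effective rank. Under these assumptions we prove the following.

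1. **A formula for the optimal risk** (Theorem 1). It holds for non-Gaussian heads, nonlinear labels and tails with dependent coordinates. The trace of $\Gamma$ does not appear in it. Only $\operatorname{tr}\Gamma^2$ does.
2. **A learner that attains it** (Theorem 2). For a fixed head law and generic signal strength, one procedure asymptotically matches an oracle that knows the whole distribution up to rotation.
3. **Consequences for linear labels** (Section 6). For strong smooth heads and flat tails, the bias term that Tsigler and Bartlett obtain with negative regularization cannot be improved in order. For some clustered heads, every rotation-invariant algorithm that outputs a linear predictor needs polynomially more samples than the optimal learner.

Section 2 gives the setting, Section 3 the intuition, and Section 4 the results. Section 5 outlines the proof and Section 6 returns to ridge regression. Section 7 compares our results with earlier ones in more detail. The main proofs are in the appendix.

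### 1.2 Related work

Three lines of work are relevant.

The first studies negative regularization and other spectral filters (Kobak et al., 2020; Zhao, 2026; Ranade and Sahai, 2026). It includes optimality results within classes of filters (Lecoiu et al., 2026; Lu et al., 2026; Kim et al., 2026).

The second computes the mutual information in low-rank matrix estimation with independent noise entries (Barbier et al., 2016; Lelarge and Miolane, 2019a; Reeves et al., 2019; Montanari and Wu, 2024). The form of our potential comes from this literature.

The third proves Gaussian approximations for Gram matrices (Bubeck et al., 2016; Mikulincer, 2022).

## 2 Learning setup

### 2.1 Covariate model

A data vector is $x=(u,w)$, with head $u\in\mathbb R^k$ and tail $w\in\mathbb R^{p-k}$. Put
$$\Lambda=\mathbb E\,uu^\top,\qquad \Gamma=\mathbb E\,ww^\top,\qquad S=\operatorname{tr}\Gamma^2,\qquad d=S/\|\Gamma\|^2 .$$
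Thus $d$ is the effective rank of $\Gamma^2$. For a flat tail, $d=p-k$. With $n$ denoting the sample size, we use two assumptions, in which $L,B\ge1$.

- ***SmoothTail*$(L)$.** We have $w=\Gamma^{1/2}z$, where $z=\varphi(g^\circ)+g'/L$ is centered and isotropic. The vectors $g^\circ,g'$ are independent standard Gaussians and $\varphi$ is $L$-Lipschitz.
- ***BoundedHead*$(B)$.** Almost surely, $n\|u\|^4\le BS$.

The first assumption covers all Gaussian tails. It also covers, for example, isotropic vectors obtained by adding Gaussian noise to a uniformly log-concave vector or to the output of a Lipschitz generative network.

### 2.2 Response model

The label satisfies $|y|\le1$, and $(u,y)$ is independent of $w$. Nothing else is assumed about the law of $(u,y)$.

### 2.3 Learning procedures and their risk

A learner receives $n$ i.i.d. labeled points and a test point $x_{n+1}$, and predicts $y_{n+1}$. Its risk is its expected squared error.

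A learner is *rotation-invariant* if the law of its prediction is unchanged when one orthogonal matrix is applied to all $n+1$ points. Examples are ridge regression with a penalty of either sign, spectral filters, and methods with radial or dot-product kernels. So are fully connected networks trained by gradient descent from an isotropic Gaussian first layer (Ng, 2004).

Let $G$ be the Gram matrix of the $n+1$ points, and define
$$\mathcal R_n=\mathbb E\operatorname{Var}(y_{n+1}\mid G,y_1,\dots,y_n).$$
After a Haar-distributed rotation, the points carry no information about the labels beyond $G$. Hence $\mathcal R_n$ is the smallest risk of any rotation-invariant learner, even one designed for the distribution at hand. It is also the minimax risk of arbitrary learners over all rotations of that distribution.

## 3 The story of the tail as a noisy channel

This section is informal. For $i\ne j$, we have $G_{ij}=\langle u_i,u_j\rangle+\langle w_i,w_j\rangle$. The second term has mean zero and variance $S$. The trace of $\Gamma$ only shifts the diagonal of $G$, and a learner can subtract it.

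Suppose first that the training heads were known and that the tail terms were independent Gaussians. The test point would then supply $n$ noisy linear measurements of its own head. These amount to one observation
$$Z_Q=Q^{1/2}u+\zeta,\qquad \zeta\sim\mathcal N(0,I_k),$$
with precision $Q\approx n\Lambda/S$.

The training heads are not known, however. Each is seen through its label and through a channel of the same kind. Replacing them by their estimates suggests the equation
$$Q=\frac nS\,\mathbb E\big[\hat u\hat u^\top\big],\qquad \hat u=\mathbb E[u\mid y,Z_Q].\tag{1}$$
Equation (1) can have several solutions. It is the stationarity condition for the potential
$$\Phi_n(Q)=\psi(Q)+\frac{S}{4n}\Big\|Q-\frac nS\Lambda\Big\|_F^2,\qquad \psi(Q)=I(u;Z_Q\mid y),\qquad Q\succeq0,$$
where $I$ denotes mutual information. We will show that the global minimum is the relevant solution, and that the optimal risk is the corresponding value of
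$$r(Q)=\mathbb E\operatorname{Var}(y\mid Z_Q).$$

The obstacle is that the tail terms are far from independent. Even for an isotropic Gaussian tail, they can be distinguished from independent Gaussians whenever $d\ll n^3$ (Bubeck et al., 2016). We must show that no learner can profit from this dependence, almost down to $d=n$.

## 4 Main results

Let $\mathcal Q_\eta=\{Q\succeq0:\Phi_n(Q)\le\min\Phi_n+\eta\}$ be the set of approximate minimizers.

**Theorem 1.** *There is a constant $c$, depending only on $L$, with the following property. Under the response model of Section 2.2, SmoothTail$(L)$ and BoundedHead$(B)$, for all $n\ge2$ and $\eta\in(0,1]$,*
$$\inf_{Q\in\mathcal Q_\eta}r(Q)-\Delta\ \le\ \mathcal R_n\ \le\ \sup_{Q\in\mathcal Q_\eta}r(Q)+\Delta,\qquad \Delta=\frac{cB}{\sqrt\eta}\Big(\frac{kn\log n}{d}+\frac1n\Big)^{1/6}.$$

The ambient dimension does not enter, and $k$ and $B$ may grow with $n$.

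To obtain a single limiting value, fix the law of a pair $(v,y)$ with $v\in\mathbb R^k$ bounded and $|y|\le1$. Set $u=(aS/n)^{1/4}v$, where $a>0$. This is the critical scale, at which the precision in (1) gives a signal-to-noise ratio of order one. After rescaling $Q$, the potential becomes
$$\phi_a(Q)=\psi(Q)+\frac1{4a}\|Q-a\Lambda_v\|_F^2,\qquad \Lambda_v=\mathbb E\,vv^\top .$$
In this setting, $\psi$ and $r$ are computed with $v$ in place of $u$.

**Theorem 2.** *For every such law of $(v,y)$ and all $a$ outside a countable set, $\phi_a$ has a unique minimizer $Q_a$. Whenever the minimizer is unique, the following hold for every sequence of independent tails satisfying SmoothTail$(L)$, with $L$ fixed and $d\ge n\log^2n$.*

1. *$\mathcal R_n\to r(Q_a)$.*
2. *The risk of the learner defined below tends to $r(Q_a)$.*

The learner uses only the data. Let $N=n+1$, and let $\ell$ be the largest power of two not exceeding $\max(2,\log\log n)$.

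1. Compute the average $\hat S$ of $G_{ij}^2$ over $i<j$, and put $\hat G=G/\hat S^{1/2}$. Round each label down to a multiple of $1/\ell$.
2. Form the finite alphabet of pairs $(n^{-1/4}v',y')$ with $v'\in\ell^{-1}\mathbb Z^\ell$, $\|v'\|\le\ell$ and $y'\in\ell^{-1}\mathbb Z\cap[-1,1]$. Let $\Pi$ be the law of $N$ i.i.d. draws from a uniformly random probability vector on this alphabet.
3. Define a distribution on the heads and labels of all $N$ points by
$$q(U',Y'\mid G)\propto\Pi(U',Y')\,e^{\mathcal H(U',\hat G)},\qquad \mathcal H(U',G)=\sum_{i<j}\Big(G_{ij}\langle u_i',u_j'\rangle-\tfrac12\langle u_i',u_j'\rangle^2\Big).$$
4. Draw an integer $m$ uniformly from $[(1-1/\ell)N,N]$. Output the mean of the test label under $q$, given the first $m-1$ rounded labels.

## 5 Structure of the proof and role of smoothness

Take $N$ i.i.d. points with Gram matrix $G$. Let $U$ be the matrix whose rows are their heads, and let $Y$ be the vector of labels. The core of the argument is the following formula.

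**Theorem 3.** *There is a constant $c$, depending only on $L$, with the following property. Assume SmoothTail$(L)$ and $N\|u\|^4\le BS$. Suppose that $u$ takes at most $e^H$ values, where $H\ge1$ and $HN\le d/c$. Let $y$ be any random element such that $(u,y)$ is independent of $w$. Then*
$$\Big|\frac1NI(U;G\mid Y)-\min\Phi_N\Big|\le cB\Big(\frac{HN}d+\frac1N\Big)^{1/3}.$$

### 5.1 Upper bound on the information

This is the direction that limits all learners. We show that the score of one row of the tail Gram matrix equals the Gaussian score plus an error. The error is small in each fixed direction, but its norm can be large. We need it to be small in the direction of the posterior mean, which depends on the same row.

The key step is to bound this dependence by the information that the row adds about $U$. These increments telescope in the number of points, so a typical one is small enough. This gives an approximate version of the Gaussian relation between information and estimation error, which is all that an interpolation argument needs. The proof is in Appendices B and C.

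The Gaussian component of the tail supplies the score. Some smoothness is needed: if $\|w\|$ were constant, the diagonal of $G$ would reveal $\|u\|$ exactly.

### 5.2 Lower bound on the information

We decode with the Gaussian likelihood and compare with independent Gaussian noise one row at a time. In the Gaussian model, a cavity argument gives an error that does not depend on $k$. The proof is in Appendix D.

### 5.3 Connecting information and risk

We hide a small fraction of the labels and reveal them through a weak Gaussian channel. The resulting change in information measures how well they could have been predicted. Appendix E derives Theorem 1 in this way, and Appendix F proves Theorem 2.

## 6 Negative regularization and linear labels

Suppose that $y=\langle\theta,u\rangle+\text{noise}$, with independent centered noise of variance $\nu^2$, and that $\Lambda\succ0$. Write $\|\theta\|^2_{\Lambda^{-1}}=\theta^\top\Lambda^{-1}\theta$.

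In the analysis of Tsigler and Bartlett, non-negative regularization leaves a bias of order at least $\|\theta\|^2_{\Lambda^{-1}}(\operatorname{tr}\Gamma/n)^2$. For independent coordinates and small noise, their bound for negative regularization replaces this term by $\|\theta\|^2_{\Lambda^{-1}}\|\Gamma\|\operatorname{tr}\Gamma/n$, plus noise terms. For a flat tail, $\|\Gamma\|\operatorname{tr}\Gamma=S$. Whether this remaining term can be removed depends on more than the covariance.

**Corollary 4.** *In the setting of Theorem 2, let $y=\langle\beta,v\rangle+\text{noise}$ as above, with $\Lambda_v\succ0$. Let $\mathcal E(a)=r(Q_a)-\nu^2$ be the limiting optimal excess risk. As $a\to\infty$:*

1. *If $v$ has a density with finite Fisher information, then*
$$\mathcal E(a)=(1+o(1))\,\frac{\beta^\top\Lambda_v^{-1}\beta}{a}=(1+o(1))\,\|\theta\|^2_{\Lambda^{-1}}\frac Sn .$$
2. *If $v$ has finite support, then $\mathcal E(a)$ is exponentially small in $a$.*

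**Proof.** We have $\phi_a(Q_a)\le\psi(a\Lambda_v)=O(\log a)$, so $Q_a/a\to\Lambda_v$. Also $\mathcal E(a)=\beta^\top\mathbb E\operatorname{Cov}(v\mid Z_{Q_a})\beta$.

In the first case, let $J$ be the Fisher information matrix of $v$. The van Trees inequality and the estimator $Q^{-1/2}Z_Q$ give
$$(Q+J)^{-1}\preceq\mathbb E\operatorname{Cov}(v\mid Z_Q)\preceq Q^{-1}.$$
In the second case, round that estimator to the nearest support point. ∎

With a growing head, even the sample size at which learning begins can change.

**Corollary 5.** *Assume SmoothTail$(L)$ with $L$ fixed and $d\ge n^2$. Let $k=\lfloor n^{1/8}\rfloor$, and define $\mu$ by $n\mu^2/S=(\log k)^2/k$. Let $u$ be uniform on $\{\pm\sqrt{k\mu}\,e_j:j\le k\}$, and let $y=\sum_ju_j/\sqrt{k\mu}$. Then $\mathcal R_n\to0$.*

*In contrast, suppose a rotation-invariant algorithm fits a linear predictor to $n'$ training points from the same distribution, where $n\le n'=o(nk/\log^2k)$. Then its risk is at least $1-o(1)$, asymptotically that of predicting zero.*

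**Proof.** Scale so that $S=1$. We may take $B=k\log^2k$, so $\Delta\le n^{-1/48+o(1)}$ for $\eta=1$.

Write $Q\in\mathcal Q_1$ as $n\mu(I+E)$. Since $\psi\le\log k$, we have $\|E\|_F^2=O(k/\log k)$. Call an index $j$ good if $\|Ee_j\|\le1/4$. All but a vanishing fraction of the indices are good.

If $u=\pm\sqrt{k\mu}\,e_j$, then $Q^{1/2}Z_Q/(n\mu\sqrt{k\mu})$ equals $\pm(I+E)e_j$ plus Gaussian noise. The noise has variance $O(\log^{-2}k)$ in every good coordinate. So the good coordinate of largest magnitude has sign $y$ with probability tending to one. Thus $r\to0$ uniformly on $\mathcal Q_1$, and Theorem 1 gives the first claim.

For the second claim, let $X=[U,W]$ be the training matrix. By invariance, the component of the predictor orthogonal to the data has a symmetric law, so it cannot reduce the risk. A predictor $X^\top\alpha$ has risk
$$\mu\|\theta-U^\top\alpha\|^2+\alpha^\top W\Gamma W^\top\alpha,\qquad \mu\|\theta\|^2=1 .$$
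With probability tending to one, $\|U\|^2\le2n'\mu$ and, by Lemma 6, $W\Gamma W^\top\succeq I/2$. Minimizing over $\|\alpha\|$ gives risk at least $1/(1+4n'\mu^2)\to1$. ∎

## 7 Comparison to other works

**Linear predictors.** The results on spectral filters cited in Section 1.2 compare linear predictors for linear labels. Ranade and Sahai (2026) identify the best linear predictor in a stylized one-spike model, and Zhao (2026) improves on negative ridge for Gaussian data. Our benchmark includes nonlinear predictors, and Corollary 5 shows that this can change the answer completely. The scale $\log k/k$ behind that example is familiar from clustering with independent Gaussian noise (Banks et al., 2018).

**Low-rank estimation.** The closest earlier result is that of Montanari and Wu (2024). They relate fixed-rank estimation at diverging aspect ratio, with i.i.d. Gaussian noise, to the symmetric Gaussian model. Lelarge and Miolane (2019b) compute a prediction risk for a mixture of two isotropic Gaussians. Barbier et al. (2024) treat slowly growing rank for signals with i.i.d. entries. These arguments use an explicit Gaussian likelihood, which is not available for our anisotropic, dependent tails.

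**Techniques.** We borrow several ideas:

- the interpolation bound of Krzakala et al. (2016), which follows Guerra's method;
- the cavity scheme of Aizenman et al. (2003), as used by Lelarge and Miolane (2019a);
- weakly revealed test labels (Barbier et al., 2019);
- Stein kernels and their relation to scores (Chatterjee, 2009; Nourdin et al., 2014), applied to Gram matrices by Mikulincer (2022);
- the information bound on adaptive bias (Russo and Zou, 2016; Xu and Raginsky, 2017).

The main new step combines the last two ideas with telescoping over the sample size. This is what reaches the range where the Gram matrix is not close to Gaussian in total variation.

## 8 Conclusions

For ridge regression, a high-dimensional tail is a penalty of size $\operatorname{tr}\Gamma$. For the best rotation-invariant learner, under our assumptions, it is Gaussian noise on the head, governed by $\operatorname{tr}\Gamma^2$.

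The result has limits. We do not treat labels that depend on the tail, tails with $d\lesssim n\log n$, or heads of dimension comparable to $n$. Our learner takes at least exponential time as written, and we make no claim about efficient algorithms.

## Appendix A. Notation and standard facts

Rescale the data so that $S=1$. Put $\lambda=\|\Gamma\|=d^{-1/2}$, $\varepsilon=\lambda\sqrt N$ and $A=UU^\top$. The constant $c$ depends only on $L$ and may change between lines. The bound $N\|u\|^4\le B$ gives $A_{ij}^2\le B/N$ and $N\|\Lambda\|_F^2\le B$. We use four facts, and their conditional versions.

**(F1)** For bounded $u$, the function $\psi$ is concave and continuously differentiable on the positive semidefinite cone, with $\nabla\psi(Q)=\frac12\mathbb E\operatorname{Cov}(u\mid y,Z_Q)$. Independent channels with precisions $Q,Q'$ are equivalent to one with precision $Q+Q'$. For a scalar bounded by $1$, an extra observation of precision $t$ lowers the minimum mean squared error by at most $t$ (Guo et al., 2005; Reeves et al., 2018).

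**(F2)** For a positive function $q$, we have $I(a;b)\ge\mathbb E\log[q(a,b)/\mathbb E_{a'}q(a',b)]$, where $a'$ is an independent copy of $a$. If $g$ is standard Gaussian, $D$ is fixed and $\|a\|\le\rho$, then $\mathbb E\langle a,Dg\rangle\le\rho\|D\|\sqrt{2I(a;g)}$. Both follow from the Donsker–Varadhan formula.

**(F3)** If $f$ is $1$-Lipschitz and $\gamma$ is Gaussian with identity covariance, then $|\mathbb E_Pf-\mathbb E_\gamma f|\le\sqrt{2\,\mathrm{KL}(P\|\gamma)}$ (Talagrand, 1996).

**(F4)** Let $\zeta$ be a centered $L'$-Lipschitz image of a standard Gaussian vector. For every matrix $C$,
$$\mathbb P\big(|\zeta^\top C\zeta-\mathbb E\zeta^\top C\zeta|>t\big)\le2\exp\Big(-\frac1{c'}\min\Big(\frac{t^2}{\|C\|_F^2},\frac t{\|C\|}\Big)\Big),$$
where $c'$ depends only on $L'$ (Adamczak, 2015).

The *Gaussian model* observes $A_{ij}+\gamma_{ij}$ for $i<j$, with independent standard Gaussians $\gamma_{ij}$. Let $I_N^{\mathrm g}$ be the information that it gives about $U$, conditionally on $Y$.

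## Appendix B. One row of the tail Gram matrix

Split the Gaussian component of the tail in two:
$$z=z_1+\sigma g,\qquad z_1=\varphi(g^\circ)+\sigma g_1,\qquad \sigma=1/(\sqrt2L).$$

**Lemma 6.** *Suppose $\varepsilon\le1/c$. Let the rows of $W$ be at most $2N$ independent copies of $w$, independent of $w$. Put $\xi=Ww$ and $\xi_0=\|w\|^2$. Then $\mathbb E\|W\Gamma W^\top-I\|\le c\varepsilon$. Moreover, the following statements hold, with the identities conditional on $W$ and the moment bounds unconditional.*

*(a) There is a random matrix $K$ with $\mathbb E\|K-I\|\le c\varepsilon$ such that $\mathbb E[\xi f(\xi)]=\mathbb E[K\nabla f(\xi)]$ for smooth Lipschitz $f$.*

*(b) For smooth compactly supported $f=f(\xi,\xi_0)$,*
$$\mathbb E\nabla_\xi f=\mathbb E[(\xi+Dg+e)f],\qquad\mathbb E\,\partial_0f=\mathbb E[\delta f].$$
*Here $D$ is a function of $(W,z_1)$, and $\mathbb E\|D\|^2+\mathbb E\|e\|^2\le c\varepsilon^2$, while $\mathbb E\delta^2\le c$.*

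**Proof.** Write $X\lesssim t$ if the moments of $\|X\|/t$ are bounded by $c$, up to a fixed order large enough for the uses of Hölder's inequality below.

*A Stein kernel.* Let $\tilde g$ be an independent copy of $g^\circ$, and set
$$\Theta^\circ=\Big(\int_0^1\mathbb E_{\tilde g}\nabla\varphi\big(tg^\circ+\sqrt{1-t^2}\,\tilde g\big)\,dt\Big)\nabla\varphi(g^\circ)^\top .$$
The Gaussian covariance identity gives $\mathbb E[\varphi f(\varphi)]=\mathbb E[\Theta^\circ\nabla f(\varphi)]$. Hence $\Theta=\mathbb E[\Theta^\circ\mid z_1]+2\sigma^2I$ satisfies
$$\mathbb E[zf(z)]=\mathbb E[\Theta\nabla f(z)],\qquad\mathbb E\Theta=I,\qquad\|\Theta\|\le L^2+1.\tag{2}$$
Apply the identity for $\varphi$ to the coordinates of $\Gamma^2\varphi$, each multiplied by a test function of $z_1$. Integrating by parts in $g_1$ then gives
$$\mathbb E[\operatorname{tr}(\Theta^\circ\Gamma^2)\mid z_1]=\mathbb E\big[\varphi^\top\Gamma^2\varphi-\sigma^{-1}(\Gamma^2\varphi)^\top\Theta^\circ g_1\,\big|\,z_1\big].$$
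Since $\Gamma\varphi\lesssim1$, we have $\Gamma^2\varphi\lesssim\lambda$. So the second term is $\lesssim\lambda$. By (F4), the fluctuation of the first term is also $\lesssim\lambda$. Therefore $\operatorname{tr}(\Theta\Gamma^2)-1\lesssim\lambda$.

*Operator norms.* Put $V=W\Gamma^{1/2}=Z\Gamma$, where the rows of $Z$ are copies of $z$. Let $M=VV^\top=W\Gamma W^\top$ and $K=V\Theta V^\top$.

Condition on $\Theta$, and let $C$ be $\Gamma^2$ or $\Gamma\Theta\Gamma$. Then $\|C\|_F\le c\lambda$ and $\|C\|\le c\lambda^2$. For unit vectors $a,b$, the pair $(Z^\top a,Z^\top b)$ is a centered $c$-Lipschitz image of a Gaussian vector. By (F4) and a net of size $e^{cN}$,
$$ZCZ^\top-(\operatorname{tr}C)I\lesssim\varepsilon,$$
and the norm of this matrix is at most $c\varepsilon$ with probability $1-2e^{-N}$. Thus $M-I\lesssim\varepsilon$ and $K-I\lesssim\varepsilon$. Part (a) follows from (2).

*Inverse moments.* Let $P$ be an orthogonal projector of codimension at most $2N$, independent of $z$. By Anderson's inequality, $\|P\Gamma z\|^2$ stochastically dominates $\sigma^2g^\top\Gamma P\Gamma g$. The matrix $\Gamma P\Gamma$ has trace at least $1-2\varepsilon^2\ge1/2$ and norm at most $\lambda^2$. If $\lambda^2\le1/(8j)$, the Laplace transform of $g^\top\Gamma P\Gamma g$ at $t$ is therefore at most $(1+t/(4j))^{-2j}$. This bounds its inverse moment of order $j$, so
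$$\|P\Gamma z\|^{-2}\lesssim1.\tag{3}$$
The diagonal entries of $M^{-1}$ are inverse squared distances from one row of $V$ to the span of the others. Hence (3) gives $M^{-1}\lesssim N$. Since $\|M^{-1}\|\le2$ with probability $1-2e^{-N}$, we conclude that $M^{-1}\lesssim1$.

*The score.* Note that $\nabla_zf=V^\top\nabla_\xi f+2\Gamma z\,\partial_0f$. The matrix $F=(K-I)M^{-1}V$ does not depend on $g$, and $F\lesssim\varepsilon$. By (2) and by integration by parts in $g$, respectively,
$$\mathbb E[\xi f]=\mathbb E[K\nabla_\xi f+2V\Theta\Gamma z\,\partial_0f],\qquad \sigma^{-1}\mathbb E[Fg\,f]=\mathbb E[(K-I)\nabla_\xi f+2F\Gamma z\,\partial_0f].$$
Subtracting, with $D=-F/\sigma$ and $b=2(F-V\Theta)\Gamma z$, gives
$$\mathbb E\nabla_\xi f=\mathbb E[(\xi+Dg)f]+\mathbb E[b\,\partial_0f].$$
Given $(z_1,g)$, the entries of $V\Gamma z$ and $V\Theta\Gamma z$ are sub-Gaussian with scale $c\lambda\|\Gamma z\|$. Hence $b\lesssim\varepsilon$.

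To remove $\partial_0$, set
$$P=I-V^\top M^{-1}V,\qquad\kappa=\|P\Gamma z\|^2,\qquad X=P\Gamma z/(2\kappa).$$
Then $X\cdot\nabla_zf=\partial_0f$. One more integration by parts in $g$, justified by (3), proves both identities in (b) with
$$\delta=\frac{g^\top P\Gamma z/\sigma-\operatorname{tr}P\Gamma}{2\kappa}+\frac{(P\Gamma z)^\top\Gamma(P\Gamma z)}{\kappa^2},\qquad e=b\delta-2(F-V\Theta)\Gamma X .$$
The first numerator equals $g^\top P\Gamma z_1/\sigma+(g^\top P\Gamma g-\operatorname{tr}P\Gamma)$, which is $\lesssim1$. The second fraction is at most $\lambda/\kappa$. By (3), $\delta\lesssim1$ and $\Gamma X\lesssim\lambda$. Thus $e\lesssim\varepsilon$. ∎

## Appendix C. Upper bound in Theorem 3

Let $Q$ minimize $\Phi_N$. Comparison with $Q=0$ gives $\|Q\|_F\le2N\|\Lambda\|_F$.

Take $m$ points, where $N<m\le2N$. Let $\Xi$ be their tail Gram matrix, with independent $\mathcal N(0,\iota^2)$ noise added to each entry $i\le j$. This makes all densities smooth. We let $\iota\to0$ at the end, using lower semicontinuity of mutual information, and omit terms that vanish in this limit.

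For $s\in[0,1]$, let the data $\mathcal D$ consist of $Y$ and
$$G_s=sA+\Xi,\qquad Z_i=((1-s^2)Q)^{1/2}u_i+\zeta_i\quad(i\le m).$$
Define
$$i_m(s)=I(U;G_s,(Z_i)\mid Y),\qquad J_m(s)=I(U;G_s\mid Y,(Z_i))\le mH .$$
Then $i_m(0)=m\psi(Q)$, and $i_m(1)$ is the information in the Gram matrix of $m$ points.

Put $\hat A=\mathbb E[A\mid\mathcal D]$, $\hat U=\mathbb E[U\mid\mathcal D]$ and $\bar Q=\mathbb E\hat U^\top\hat U$. Let $\chi=-\nabla\log p_\Xi(\Xi)$. The negative score of $G_s$, given the other data, is $\mathbb E[\chi\mid\mathcal D]$. Differentiating its conditional entropy, and using (F1) for the $Z_i$, we get
$$i_m'(s)=\sum_{i\le j}\mathbb E[\hat A_{ij}\chi_{ij}]-s\langle Q,m\Lambda-\bar Q\rangle.\tag{4}$$

Apply Lemma 6(b) to row $i$, conditionally on the other tails, and denote the resulting variables by $D_i,g_i,e_i,\delta_i$. We obtain
$$\chi_{ij}=\mathbb E[\langle w_i,w_j\rangle+(D_ig_i+e_i)_j\mid\Xi]\quad(j\ne i),\qquad\chi_{ii}=\mathbb E[\delta_i\mid\Xi].$$
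The matrix $\hat A$ is a function of $\Xi$ and of variables independent of the tails. So these conditional expectations can be dropped in (4). We bound the resulting terms in turn.

*The main term.* For $i\ne j$, we have $\mathbb E\Xi_{ij}=0$, and hence
$$\mathbb E[\hat A_{ij}\Xi_{ij}]=\mathbb E[A_{ij}(G_s)_{ij}]-s\,\mathbb E\hat A_{ij}^2=s\,\mathbb E(A_{ij}^2-\hat A_{ij}^2).$$
Since $\hat A\succeq\hat U\hat U^\top\succeq0$,
$$\sum_{i<j}\mathbb E(A_{ij}^2-\hat A_{ij}^2)\le\tfrac12\big(m^2\|\Lambda\|_F^2+mB/N-\mathbb E\|\hat U^\top\hat U\|_F^2\big).\tag{5}$$
By Jensen's inequality, $\mathbb E\|\hat U^\top\hat U\|_F^2\ge\|\bar Q\|_F^2$. Also $\langle Q,\bar Q\rangle-\frac12\|\bar Q\|_F^2\le\frac12\|Q\|_F^2$. Thus the main term and the last term of (4) together are at most $\frac s2\|Q-m\Lambda\|_F^2+B$.

*The terms $e_i$ and $\delta_i$.* Each row of $\hat A$ has norm at most $\sqrt{2B}$. So these terms contribute at most $cm(\varepsilon\sqrt B+\sqrt{B/N})$.

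*The terms $D_ig_i$.* By symmetry, it suffices to treat $i=m$. Draw $U'$ from the posterior given $\mathcal D$. We may replace $\hat A$ by $U'U'^\top$ without changing the expectation.

Let $\mathcal D^-$ be the data without row $m$ of $G_s$. Let $\mathcal F$ be generated by all the underlying variables except $g_m$ and $U'$. Both $\mathcal D^-$ and $D_m$ are $\mathcal F$-measurable. Therefore
$$I(U';g_m\mid\mathcal F)\le\mathbb E\,\mathrm{KL}(P_{U\mid\mathcal D}\,\|\,P_{U\mid\mathcal D^-})=J_m(s)-J_{m-1}(s).$$
By (F2) and Cauchy–Schwarz, these terms contribute at most $cm\varepsilon\sqrt{B(J_m-J_{m-1})}$ in total.

Integrating (4) now gives
$$i_m(1)\le m\Phi_m(Q)+B+cN\sqrt B\Big(N^{-1/2}+\varepsilon+\varepsilon\int_0^1\sqrt{J_m(s)-J_{m-1}(s)}\,ds\Big).$$
The left side is at least the information for $N$ points. On the right, $m\Phi_m(Q)\le N\Phi_N(Q)+c(m-N)B$.

Put $\tau=(H\varepsilon^2)^{1/3}\le1$, and average over $m=N+1,\dots,N+\lceil\tau N\rceil$. The increments of $J_m(s)$ telescope, so their average is at most $2H/\tau$. Since $\varepsilon\sqrt{H/\tau}=\tau$,
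$$\frac1NI(U;G\mid Y)\le\min\Phi_N+cB(\tau+N^{-1/2}).\qquad∎$$

In the Gaussian model, only the main term is present. Taking $m=N$ then gives, for every bounded head,
$$I_N^{\mathrm g}\le N\min\Phi_N+B.\tag{6}$$

## Appendix D. Lower bound in Theorem 3

**Lemma 7.** *Suppose $\varepsilon\le1/c$. Let $\pi$ be a law on matrices $U'$ whose rows satisfy $N\|u_i'\|^4\le B'$. It may depend on $Y$. Put $\mathcal Z_\pi(G)=\int e^{\mathcal H(U',G)}d\pi$. Then $\mathbb E\log\mathcal Z_\pi$ differs by at most $cB'\varepsilon N$ between the true model and the Gaussian model.*

**Proof.** For $i=N,N-1,\dots,2$, replace $\xi=(\langle w_i,w_j\rangle)_{j<i}$ by an independent standard Gaussian vector $\gamma$. At that stage $w_i$ appears nowhere else.

Let $f$ be $\log\mathcal Z_\pi$, viewed as a function of this row. Its Hessian is a covariance matrix with trace at most $B'$. By Lemma 6(a),
$$\Big|\frac{d}{dt}\mathbb Ef(\sqrt t\,\xi+\sqrt{1-t}\,\gamma)\Big|=\tfrac12\big|\mathbb E\langle K-I,\nabla^2f\rangle\big|\le cB'\varepsilon .$$
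Integrate over $t$ and sum over the rows. ∎

Apply (F2) with $q=e^{\mathcal H}$ and $\pi=P_{U\mid Y}$. The resulting bound is an equality in the Gaussian model, and $\mathbb E\mathcal H(U,G)$ is the same in both models. Hence
$$I(U;G\mid Y)\ge I_N^{\mathrm g}-cB\varepsilon N .$$
The next lemma therefore completes the proof of Theorem 3.

**Lemma 8.** *If $N\|u\|^4\le B$, then $I_N^{\mathrm g}/N\ge\min\Phi_N-cBN^{-1/3}$.*

**Proof.** Put $\omega=BN^{-1/3}$ and $h_0=\omega\sqrt{N/B}$. Append to each label an observation of its head with precision $hI$, where $h\in[0,h_0]$. Conditioning on these observations can only decrease $I_N^{\mathrm g}$. It changes $\psi$ to a function $\psi_h\ge\psi-\omega/2$.

Let $I_m(s^2)$ be the conditional information for $m$ points with observations $sA_{ij}+\gamma_{ij}$. We telescope $I_m(N/m)$ from $m=1$, where it is zero, to $m=N$.

Fix $m<N$, and put $s^2=N/(m+1)$ and $N'=s^2m$. Let $\mathcal D$ be the data for $m$ points at strength $s$. Set $\hat U=\mathbb E[U\mid\mathcal D]$ and $Q=s^2\hat U^\top\hat U$.

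*Changing the strength.* Since $N/m-s^2=s^2/m$, (F1) and (5) give
$$I_m(N/m)-I_m(s^2)\le\frac{N'}4\|\Lambda\|_F^2-\frac{\mathbb E\|Q\|_F^2}{4N'}+\frac B{4(m+1)}.\tag{7}$$

*Adding a point.* A new point $(u,y)$, with its label extended as above, contributes the row $\rho=sUu+\gamma$. The chain rule gives
$$I_{m+1}(s^2)-I_m(s^2)=I(u;\rho\mid\mathcal D,y)+I(U;\rho\mid\mathcal D,u).$$
Let $\delta_m=\mathbb E\,\mathrm{KL}(P_{\rho\mid\mathcal D,u}\|\mathcal N(s\hat Uu,I))$. Then
$$I(U;\rho\mid\mathcal D,u)=\tfrac12s^2\,\mathbb E\|(U-\hat U)u\|^2-\delta_m=\tfrac12\langle\Lambda,N'\Lambda-\mathbb EQ\rangle-\delta_m.\tag{8}$$
In particular, $\delta_m\le B/2$.

For the other term, use (F2) with $q(u,\cdot)$ the density of $\mathcal N(s\hat Uu,I)$. The log-ratio in (F2) is $2\sqrt B$-Lipschitz in $\rho$. If $\rho$ had density $q(u,\cdot)$, its mean given $\mathcal D$ would be $\psi_h(Q)$. So (F3) gives
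$$I(u;\rho\mid\mathcal D,y)\ge\mathbb E\psi_h(Q)-2\sqrt{2B\delta_m}.\tag{9}$$

The explicit matrix terms in (7) and (8) combine into $\mathbb E\|Q-N'\Lambda\|_F^2/(4N')$. Replacing $N'$ by $N$ increases this by at most $B/(4(m+1))$. Hence
$$I_{m+1}\big(N/(m+1)\big)-I_m(N/m)\ge\min\Phi_N-\frac\omega2-\frac B{m+1}-c\sqrt{B\delta_m}.\tag{10}$$

*Bounding $\delta_m$.* Define
$$f(h)=\tfrac12s^2\sum_{i\le m}\langle\Lambda,\mathbb E\operatorname{Cov}(u_i\mid\mathcal D)\rangle .$$
This function is non-increasing in $h$ and takes values in $[0,B/2]$.

Given $u$, the row $\rho$ can be simulated from extra observations of the heads with precision $h_mI$, where $h_m=s^2\sqrt{B/N}$. By (F1), $I(U;\rho\mid\mathcal D,u)$ is at least half the mean squared error in estimating $sUu$ after seeing $\rho$. It is therefore at least $f(h+h_m)$. By (8),
$$\delta_m\le f(h)-f(h+h_m).$$
The average of the right side over $h\in[0,h_0]$ is at most $Bh_m/(2h_0)=B^2/(2(m+1)\omega)$.

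Sum (10) over $m$ and average over $h$, using $\min\Phi_N\le B/4$. The loss per point is at most
$$c\Big(\omega+\frac{B\log(2N)}N+\sqrt{\frac{B^3}{N\omega}}\Big)\le cBN^{-1/3}.\qquad∎$$

## Appendix E. Proof of Theorem 1

We may assume $\Delta\le1$. Then $n$ is large, $kn\log n/d$ is small, and $\eta\ge B^2n^{-1/3}$. Comparison with $Q=0$ shows that all minimizers and approximate minimizers below lie in the ball $\|Q\|_F\le c\sqrt{nB}$.

*Discretization.* Let $\varrho=(B/n)^{1/4}$. Round $u$ to an $n^{-3}\varrho$-net of the ball of radius $\varrho$, so that $H\le ck\log n$.

By Lemma 6(b), each partial derivative of the law of the tail Gram matrix is a signed measure of mass at most $c$. For up to $3n$ points, rounding therefore changes the law of $(G,Y)$ by at most $c/n$ in total variation.

On the ball above, rounding changes $r$ and $\Phi_n$ by at most $cBn^{-3}$. For $r$, compare the two Gaussian channels in total variation. For $\psi$, move $b=Q^{1/2}u$ along a segment and use
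$$\frac d{dt}I(b_t;b_t+\zeta\mid y)=\mathbb E\big\langle\dot b_t,\,b_t-\mathbb E[b_t\mid y,b_t+\zeta]\big\rangle .$$
So it suffices to prove the theorem for the rounded head, with $\eta/2$ in place of $\eta$.

*Hiding labels.* Put $\alpha=\eta/(c_1B)$ for a large constant $c_1$. Let $N$ be either $n+1$ or $\lceil(1+3\alpha)n\rceil+1$. Flag each point independently with probability $\alpha$. Its modified label $y^t$ records the flag. It also records $y$ if the point is unflagged, and $\sqrt t\,y+\gamma$ if it is flagged, where $\gamma$ is an independent standard Gaussian.

Let $\Phi^t$ be the potential for $N$ points with labels $y^t$, and let $Q_t$ minimize it. On the ball, $|\Phi^t-\Phi_n|\le cB(\alpha+1/n)$. Hence $Q_t\in\mathcal Q_{\eta/2}$ if $c_1$ is large enough.

Put $j=I(y;\sqrt t\,y+\gamma)$ and $j(Q)=I(y;\sqrt t\,y+\gamma\mid Z_Q)$. Let $\mathcal J$ be the information that the noisy labels add about $Y$, given $G$, the flags and the unflagged labels. The chain rule gives
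$$\Phi^t(Q)-\Phi^0(Q)=\alpha j(Q)-\alpha j,\qquad I(U;G\mid Y^t)-I(U;G\mid Y^0)=\mathcal J-N\alpha j .$$
Apply Theorem 3 to both $y^t$ and $y^0$. With $\beta=cB(kn\log n/d+1/n)^{1/3}$, we obtain
$$\alpha j(Q_t)-2\beta\le\mathcal J/N\le\alpha j(Q_0)+2\beta.\tag{11}$$

By (F1), $r(Q)-t\le2j(Q)/t\le r(Q)$. Also by (F1), $2\mathcal J/(N\alpha t)$ is the average over $t'\in[0,t]$ of the minimum mean squared error for a flagged label, given $(G,Y^{t'})$. We compare this error with $\mathcal R_n$.

- If $N=n+1$, the error is at least $\mathcal R_n-t$. To see this, reveal all the other labels. The point's own noisy label then saves at most $t$.
- For the larger $N$, the error is at most $\mathcal R_n+c/(\alpha n)$. Indeed, by Chebyshev's inequality, at least $n$ other points are unflagged except with probability $c/(\alpha n)$.

Substituting in (11), with the respective values of $N$, gives
$$r(Q_t)-t-\frac{4\beta}{\alpha t}-\frac c{\alpha n}\le\mathcal R_n\le r(Q_0)+t+\frac{4\beta}{\alpha t}.$$
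Take $t=\sqrt{\beta/\alpha}$. The error on each side is then at most $\Delta$. ∎

## Appendix F. Proof of Theorem 2

### F.1 Uniqueness and convergence

By first-order optimality, a minimizer $Q$ of $\phi_a$ is the projection of $a(\Lambda_v-2\nabla\psi(Q))$ onto the positive semidefinite cone. By (F1), that matrix already lies in the cone. Hence
$$Q=a(\Lambda_v-2\nabla\psi(Q)),\tag{12}$$
which is equation (1).

We first show that there is a largest minimizer. For $P\succeq0$, define
$$F(a,P)=\min_{Q\succeq0}\Big[\psi(Q+P)+\frac1{4a}\|Q-a\Lambda_v\|_F^2\Big].$$
By (6) and Lemma 8, this is the limiting information per point in the Gaussian model with extra observations of precision $P$. Observations are conditionally independent given the heads. So, for $P'\succeq0$, the increment $F(a,P+P')-F(a,P)$ is non-increasing in both $a$ and $P$.

Let $Q_1$ minimize $\phi_a$, and take $s\in(0,1)$ and $P_s=(1-s)Q_1$. Convexity of the squared norm gives
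$$\frac{\|Q-sa\Lambda_v\|_F^2}{s}+\frac{\|P_s-(1-s)a\Lambda_v\|_F^2}{1-s}\ge\|Q+P_s-a\Lambda_v\|_F^2,$$
with equality only at $Q=sQ_1$. Thus $sQ_1$ is the unique minimizer in $F(sa,P_s)$. The derivative of $F(sa,\cdot)$ at $P_s$ in direction $P'$ is therefore $\langle\nabla\psi(Q_1),P'\rangle$.

The function $F(a,\cdot)$ is Lipschitz, so it is differentiable at almost every $P\succ0$. At such a point, with minimizer $Q_P$, its gradient is $\nabla\psi(Q_P+P)$. Choose $s$ so close to $1$ that $P_s\preceq P$. Monotonicity of the increments gives
$$\nabla\psi(Q_P+P)\preceq\nabla\psi(Q_1).$$
Let $P\to0$ along a sequence for which $Q_P$ converges. The limit $Q^+$ minimizes $\phi_a$. By (12), $Q^+\succeq Q_1$ for every minimizer $Q_1$.

Next, $F(a,0)-a\|\Lambda_v\|_F^2/4$ is concave in $1/a$, so it is differentiable outside a countable set. Where it is differentiable, all minimizers have the same Frobenius norm. Together with $Q^+\succeq Q_1\succeq0$, this forces $Q_1=Q^+$.

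If the minimizer is unique, the sets of approximate minimizers shrink to it as $\eta\to0$. Since $r$ is continuous, Theorem 1 gives $\mathcal R_n\to r(Q_a)$.

### F.2 The learner

Constants in $O(\cdot)$ may now depend on $a$, $L$ and the law of $(v,y)$. As in Appendix E, we first round $u$ finely, which changes all risks by $o(1)$.

Let $(\tilde U,\tilde Y)$ be the sample rounded to the learner's alphabet, with the heads padded by zeros. This is possible for large $n$. Put $\tilde A=\tilde U\tilde U^\top$. By the definition of $q$,
$$\mathbb E\,\mathrm{KL}(P_{\tilde U,\tilde Y\mid G}\|q)=I(\tilde U,\tilde Y;G)+\mathrm{KL}(P_{\tilde U,\tilde Y}\|\Pi)-\mathbb E\mathcal H(\tilde U,\hat G)+\mathbb E\log\mathcal Z_\Pi(\hat G).\tag{13}$$

We first replace $\hat G$ by $G$. We have $\operatorname{Var}(z^\top\Gamma^2z)\le c\lambda^2\le c/N$ and $\mathbb E\langle w_1,w_2\rangle^4\le c$. By the variance formula for U-statistics, the average of $\langle w_i,w_j\rangle^2$ over $i<j$ is $1+O(1/N)$ in $L^2$. The terms involving $A$ contribute $O(1/N)$ to $\hat S$, so $\mathbb E|\hat S-1|=O(1/N)$. By Cauchy–Schwarz, uniformly on the support of $\Pi$,
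$$|\mathcal H(U',\hat G)-\mathcal H(U',G)|\le c\ell^2N^{3/2}|\hat S-1| .$$
The replacement therefore costs $O(\ell^2\sqrt N)$.

We now bound the four terms of (13). Here $I_N^{\mathrm g}$ is taken without labels.

1. By Appendix C and Lemma 8, $I(\tilde U,\tilde Y;G)\le I(U;G)\le I_N^{\mathrm g}+O(N\log^{-1/3}n)$.
2. The alphabet has size $\mathcal K=n^{o(1)}$, and $\Pi$ gives equal mass to all empirical distributions. So the second term is at most $\mathcal K\log(N+1)$.
3. We have $\mathbb E\mathcal H(\tilde U,G)=\frac12\sum_{i<j}\mathbb E[A_{ij}^2-(A_{ij}-\tilde A_{ij})^2]=\frac12\sum_{i<j}\mathbb EA_{ij}^2-O(N/\ell^2)$.
4. By Lemma 7, we may evaluate the last term in the Gaussian model at a cost $O(\ell^4N/\log n)$. In that model, $\mathcal Z_\Pi$ is a likelihood ratio with respect to pure noise, and $\mathcal Z_{P_U}$ is the true one. Hence
$$\mathbb E\log\mathcal Z_\Pi\le\mathbb E\log\mathcal Z_{P_U}=\tfrac12\sum_{i<j}\mathbb EA_{ij}^2-I_N^{\mathrm g}.$$

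The leading terms cancel, so (13) is $O(N/\ell^2)$. Marginalize out $\tilde U$ and apply the chain rule to the labels. On average over the learner's choice of $m$, the divergence between the true law and the $q$-law of $\tilde y_m$, given $(G,\tilde y_1,\dots,\tilde y_{m-1})$, is $O(1/\ell)$.

Both the model and $q$ are symmetric under permutations of the points, so we may treat point $m$ as the test point. By Pinsker's inequality, the learner's risk is at most $o(1)$ plus the optimal risk with rounded labels and $\lceil(1-1/\ell)N\rceil-1$ samples.

The rescaled potential of that problem converges to $\phi_a$ uniformly on compact sets. Indeed, $I(\tilde y;Z_Q)\uparrow I(y;Z_Q)$ along dyadic roundings, and the potentials are locally equi-Lipschitz. Its risk function converges uniformly to $r$. By Theorem 1 and uniqueness of $Q_a$, its optimal risk tends to $r(Q_a)$.

Finally, the learner is rotation-invariant, so its risk is at least $\mathcal R_n$, which has the same limit. ∎

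## References

- R. Adamczak (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*
- M. Aizenman, R. Sims, S. Starr (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B.*
- J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory.*
- J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, L. Zdeborová (2016). Mutual information for symmetric rank-one matrix estimation. *NeurIPS.*
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS.*
- J. Barbier, J. Ko, A. Rahman (2024). A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.
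- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS.*
- S. Bubeck, J. Ding, R. Eldan, M. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms.*
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields.*
- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
- J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
- D. Kobak, J. Lomond, B. Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR.*
- F. Krzakala, J. Xu, L. Zdeborová (2016). Mutual information in rank-one matrix estimation. *IEEE ITW.*
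- R. Lecoiu, D. Mukherjee, P. Sur (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
- M. Lelarge, L. Miolane (2019a). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields.*
- M. Lelarge, L. Miolane (2019b). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *IEEE CAMSAP.*
- T. Lu, G. Goodhill, H. Hu (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
- D. Mikulincer (2022). A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. *IMRN.*
- A. Montanari, Y. Wu (2024). Fundamental limits of low-rank matrix estimation with diverging aspect ratios. *Ann. Statist.*
- A. Ng (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML.*
- I. Nourdin, G. Peccati, Y. Swan (2014). Entropy and the fourth moment phenomenon. *J. Funct. Anal.*
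- G. Ranade, A. Sahai (2026). The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032.
- G. Reeves, H. Pfister, A. Dytso (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE ISIT.*
- G. Reeves, V. Mayya, A. Volfovsky (2019). The geometry of community detection via the MMSE matrix. *IEEE ISIT.*
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS.*
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- A. Tsigler, P. Bartlett (2023). Benign overfitting in ridge regression. *JMLR*; arXiv:2009.14286.
- A. Xu, M. Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS.*
- P. Zhao (2026). Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474.
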